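\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\NM}[2]{\| #1 \|_{#2}}
\newcommand{\Sol}{\mathcal{S}}

\begin{document}

\title{Global Solution of the Proximal Step for the Nonconvex $\ell_{1\text{-}q}$-Regularizer with Any Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The difference of the $\ell_1$- and $\ell_2$-norms is a nonconvex regularizer whose proximal step has a closed form. Recovery guarantees extend to the family $\NM{x}{1}-\alpha\NM{x}{q}$, but the closed form relies on the Euclidean norm. In this paper, we solve the proximal step globally for every $\alpha>0$ and every remaining exponent $q\in(1,\infty)\setminus\{2\}$. In any dimension, each solution is, up to signs and ordering, one of two candidates that are specified by scalar equations. Bisection locates them to accuracy $\varepsilon$ with $O(d\log(d\beta/\varepsilon))$ scalar operations, where $d$ is the dimension, $\beta$ is the weight of the $\ell_q$-norm, and taking a root of a trinomial counts as one operation. The constant depends on neither $q$ nor the input. The number two is attained for every such $q$, and a formula in radicals is already impossible for $q=3/2$ and $d=2$. The result carries over to low-rank matrix learning and the total variation model.
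\end{abstract}

\section{Introduction}

\IEEEPARstart{M}{any} learning and recovery tasks lead to a problem
\begin{equation}\label{eq:pro}
\min_{x\in\R^d} f(x)+\lambda g(x),
\end{equation}
in which the smooth function $f$ measures the fit to the data and $g$ promotes sparsity. The choice $g=\NM{\cdot}{1}$ is convex, but it shrinks large entries. A well-studied remedy is to subtract the $\ell_2$-norm \cite{yin}. More generally, one can use the $\ell_{1\text{-}q}$-regularizer
\begin{equation}\label{eq:reg}
g(x)=\NM{x}{1}-\alpha\NM{x}{q}.
\end{equation}
Huo, Chen, Ge and Ng \cite{huo} proved recovery guarantees for this family, which is also a tool for minimizing the $q$-ratio sparsity of \cite{zhou}.

To run a proximal gradient (PG) algorithm with \eqref{eq:reg}, one has to find a global minimizer of
\begin{equation}\label{eq:prox}
\phi(x)=\tfrac12\NM{x-z}{2}^2+\lambda\NM{x}{1}-\beta\NM{x}{q},
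\end{equation}
where $z\in\R^d$ is given and $\beta=\alpha\lambda$. For $q=2$ and $\alpha=1$, Yao, Kwok and Guo \cite{yao} found a closed form. Liu and Pong \cite{liupong} treated $q=2$ with $\alpha\le1$, and Lou and Yan \cite{louyan} described all solutions for $q=2$ and every $\alpha\ge0$. Later formulas cover truncated differences \cite{sun}, the ratio $\ell_1/\ell_2$ \cite{tao}, and the difference of the squared norms \cite{yuhuang}. These formulas still pair $\ell_1$ with $\ell_2$. To our knowledge, \eqref{eq:prox} has not been solved globally for any $q\notin\{1,2,\infty\}$.

The exponent matters for a simple reason. Once $\NM{x}{q}$ is fixed, the optimality condition for each nonzero entry is linear if $q=2$. For other $q$ it can have two positive roots. Moreover, for $q<2$ an entry with $|z_i|<\lambda$ may or may not vanish, so soft thresholding does not reveal the support. For $q>2$, the equation that determines $\NM{x}{q}$ is not monotone.

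In this paper, we show that only two critical points ever need to be compared (Theorem~\ref{thm:main}). For $q<2$, an exchange argument excludes the smaller roots, and a duality argument leaves two consecutive support sizes. For $q>2$, all solutions lie on one curve, along which they satisfy a scalar equation. The main step is to prove that this equation has at most three roots, whatever $d$ and $z$ are, and that a middle root is never optimal. In both ranges we obtain a bisection algorithm of nearly linear cost. Together with the known cases, this settles \eqref{eq:prox} for all $1\le q\le\infty$.

Several ingredients are borrowed. The reduction to sorted nonnegative vectors is as in \cite{louyan}. Decoupling the entries by one multiplier was used by Liu and Ye \cite{liuye} for the convex $\ell_q$ proximal step, and by Won, Lange and Xu \cite{won} for projections onto $\ell_p$-balls. That one coupling constraint produces at most one exceptional coordinate is a familiar principle in separable optimization \cite{aubin}. Our root count uses the idea behind Descartes' rule of signs.

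Section~\ref{sec:rev} reviews the existing methods, and Section~\ref{sec:main} solves the proximal step. Section~\ref{sec:ext} treats matrices and total variation. Section~\ref{sec:ex} gives examples on the sharpness of the result, and the last section concludes.

\vspace{4pt}\noindent\textbf{Notation:}
For $t\in\R$, $t_+=\max(t,0)$ and $t_-=\max(-t,0)$; on vectors these act entrywise. The vector $x^\downarrow$ lists the magnitudes $|x_i|$ in nonincreasing order, and $e_1$ is the first unit vector. Throughout, $\lambda\ge0$ and $\beta>0$. For $1<q<\infty$ we put
\[
m=q-1,\qquad p=q/m .
\]

\section{Review}\label{sec:rev}

\subsection{Difference of Convex Algorithm}

The difference of convex algorithm (DCA) linearizes the concave part of the objective. On \eqref{eq:prox}, it repeats $x\leftarrow S_\lambda(z+\beta s)$, where $s$ is a subgradient of $\NM{\cdot}{q}$ at $x$ and $[S_\lambda(z)]_i=\operatorname{sign}(z_i)(|z_i|-\lambda)_+$. Each iteration is cheap, but the limit need not be a global minimizer (see Section~\ref{sec:two}).

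\subsection{Proximal Gradient Algorithm}

A PG iteration for \eqref{eq:pro} takes a gradient step on $f$ and then minimizes \eqref{eq:prox}, with $\lambda$ and $\beta$ multiplied by the stepsize. Accelerated variants \cite{lilin} use the same subproblem. For $q=2$ it is solved as follows.

\begin{proposition}[\cite{yao,liupong,louyan}]
Let $q=2$ and $w=S_\lambda(z)$. If $w\ne0$, the minimizer of \eqref{eq:prox} is $(1+\beta/\NM{w}{2})w$. If $w=0$, there is a minimizer $x$ with $x^\downarrow=(\NM{z}{\infty}-\lambda+\beta)_+e_1$.
\end{proposition}

\section{Proximal Step for $\ell_{1\text{-}q}$ Regularizer}\label{sec:main}

Put $a_i=z_i^\downarrow-\lambda$, so that $a_1\ge\dots\ge a_d$, and let
\[
h(x)=\tfrac12\NM{x}{2}^2-a^\top x-\beta\NM{x}{q},\qquad x\in\R^d_+ .
\]
Let $\Sol$ be the set of global minimizers of $h$ on $\R_+^d$ whose entries are nonincreasing.

\begin{lemma}\label{lem:sort}
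The set $\Sol$ is nonempty. A vector $x$ minimizes $\phi$ if and only if $x^\downarrow\in\Sol$ and $x^\top z=(x^\downarrow)^\top z^\downarrow$.
\end{lemma}

\begin{proof}
The function $h$ is continuous and coercive, and $h(x^\downarrow)\le h(x)$ on $\R_+^d$ by the rearrangement inequality. Hence $\Sol\ne\emptyset$. For $x\in\R^d$,
\[
\phi(x)=\tfrac12\NM{z}{2}^2+h(x^\downarrow)+\big[(x^\downarrow)^\top z^\downarrow-x^\top z\big].
\]
The bracket is nonnegative, and it vanishes when $x$ has the signs and the ordering of $z$.
\end{proof}

If $q=1$ or $q=\infty$, then $\NM{x}{q}$ is linear on sorted nonnegative vectors, and the only element of $\Sol$ is $(a+\beta\mathbf 1)_+$ or $(a+\beta e_1)_+$, respectively. From now on, $q\in(1,\infty)\setminus\{2\}$, and $a$ is an arbitrary nonincreasing vector.

\subsection{Optimality Conditions}

\begin{lemma}\label{lem:opt}
Let $x\in\Sol$ have $k\ge1$ nonzero entries. Put $c=\beta/\NM{x}{q}^{m}$ and $\theta_i=mcx_i^{m-1}$ for $i\le k$. Then
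\begin{equation}\label{eq:kkt}
x_i-cx_i^m=a_i\ \ (i\le k),\qquad a_i\le0\ \ (i>k),\qquad \sum_{i\le k}(x_i-a_i)^p=\beta^p .
\end{equation}
Moreover, with $b=(x_i^m)_{i\le k}$,
\begin{equation}\label{eq:hess}
\operatorname{diag}(1-\theta_i)+mc\,bb^\top/\NM{x}{q}^q\succeq0 .
\end{equation}
\end{lemma}

\begin{proof}
The first two statements are the first-order conditions on $\R_+^d$. They give $\sum_{i\le k}(x_i-a_i)^p=c^p\NM{x}{q}^q=\beta^p$. The matrix in \eqref{eq:hess} is the Hessian of $h$ in the first $k$ variables.
\end{proof}

Thus the nonzero entries solve trinomial equations of the form
\begin{equation}\label{eq:tri}
t-ct^m=a_i .
\end{equation}
To a positive root $t$ we attach $\theta=mct^{m-1}=m(1-a_i/t)$. For $c>0$ the left side of \eqref{eq:tri} is strictly convex or strictly concave, with derivative $1-\theta$. So at most one positive root has $\theta\le1$. We call it $\xi(a_i,c)$, and set $\xi(a_i,0)=a_i$ for $a_i\ge0$. Locating the extremum of the left side gives the following.
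\begin{itemize}
\item If $q<2$, put $\kappa=2-q=1-m$. Then $\xi(a_i,c)$ is the largest root. It exists for $c\ge\underline c_i:=\frac1m\big(m(a_i)_-/\kappa\big)^\kappa$, and it tends to infinity with $c$.
\item If $q>2$ and $a_i>0$, then $\xi(a_i,c)$ is the smallest positive root. It exists for $0\le ca_i^{m-1}\le(m-1)^{m-1}/m^m$.
\end{itemize}
Along any root with $\theta\ne1$,
\begin{equation}\label{eq:der}
\frac{\partial t}{\partial a_i}=\frac1{1-\theta},\qquad
\frac{\partial t}{\partial c}=\frac{t^m}{1-\theta},\qquad
c\,\frac{\partial\theta}{\partial c}=\frac{\theta(m-\theta)}{m(1-\theta)} .
\end{equation}
The function $\xi$ is continuous, and by \eqref{eq:der} it is strictly increasing in both arguments.

\subsection{Exponents $1<q<2$}

Define
\[
h_i(t;c)=\tfrac12t^2-a_it-\tfrac cq t^q,\qquad \psi(c)=\beta^pc^{1-p}/p .
\]
By Young's inequality, for $x\in\R_+^d$ and $c>0$,
\begin{equation}\label{eq:young}
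h(x)\ge\sum_i h_i(x_i;c)-\psi(c),\quad\text{with equality if } c^p\NM{x}{q}^q=\beta^p .
\end{equation}
At a positive root $t$ of \eqref{eq:tri}, we have $h_i'=0$, $h_i''=1-\theta$ and
\begin{equation}\label{eq:val}
h_i(t;c)=t^2\left(\theta/q-1/2\right).
\end{equation}
The next Lemma determines which root is used.

\begin{lemma}\label{lem:branch}
If $x\in\Sol$ has $k\ge2$ nonzero entries, then $\theta_i<1$, and hence $x_i=\xi(a_i,c)$, for all $i\le k$.
\end{lemma}

\begin{proof}
As $\theta_1\le\dots\le\theta_k$, it suffices to exclude $\theta_k\ge1$. Suppose that $\theta_k\geq1$. Let $r=x_k/x_1\in(0,1]$, and define $\delta>0$ by $(1+\delta)^q=1+r^q$. Then $\delta\le r^q/q<1$, and so $\delta^2\le r^{2+m}/q$.

Replace $(x_1,x_k)$ by $((1+\delta)x_1,0)$. This preserves $\NM{x}{q}$, so $h$ changes by the same amount as $h_1+h_k$. By \eqref{eq:val}, $h_k$ decreases by at least $\kappa x_k^2/(2q)$. Next, $\theta_1=\theta_kr^\kappa\ge r^\kappa$ and $(1+s)^{-\kappa}\ge1-\kappa s$. By Taylor's formula, $h_1$ therefore increases by
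\begin{align*}
x_1^2\int_0^\delta(\delta-s)\big(1-\theta_1(1+s)^{-\kappa}\big)\,ds
&\le\frac{x_1^2\delta^2}{2}\Big(1-r^\kappa+\frac{\kappa r^\kappa}{3}\Big)
\le\frac{x_k^2}{2q}\Big(r^m-r+\frac{\kappa r}3\Big).
\end{align*}
Concavity gives $r^m\le mr+\kappa$, that is, $r^m-r\le\kappa(1-r)$. So the increase is less than $\kappa x_k^2/(2q)$. Thus $h$ has strictly decreased, a contradiction.
\end{proof}

For $k\ge1$ and $c\ge\underline c_k$, let
\[
G_k(c)=\sum_{i\le k}\big(\xi(a_i,c)-a_i\big)^p=c^p\sum_{i\le k}\xi(a_i,c)^q ,
\]
and let $G_0=0$. For $k\ge1$, $G_k$ is continuous, strictly increasing and unbounded. Define $x^{[0]}=0$ and $x^{[1]}=(a_1+\beta)_+e_1$. For $k\ge2$, define
\[
x^{[k]}=\big(\xi(a_1,c),\dots,\xi(a_k,c),0,\dots,0\big),\quad\text{where } G_k(c)=\beta^p .
\]
If $G_k(\underline c_k)>\beta^p$, this last vector does not exist and is omitted from any list of candidates. By Lemmas~\ref{lem:opt} and~\ref{lem:branch}, an element of $\Sol$ with $k$ nonzero entries equals $x^{[k]}$.

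It remains to find $k$. Let
\begin{equation}\label{eq:K}
\bar c_i=\frac q{2m}\Big(\frac{2m(a_i)_-}{\kappa}\Big)^\kappa,\qquad
K=\max\{1\le k\le d:\ G_{k-1}(\bar c_k)<\beta^p\}.
\end{equation}
We have $\bar c_k\ge\underline c_k$. The sequences $\underline c_k$, $\bar c_k$ and $G_{k-1}(\bar c_k)$ are nondecreasing in $k$.

\begin{lemma}\label{lem:supp}
Every $x\in\Sol$ has $K-1$ or $K$ nonzero entries.
\end{lemma}

\begin{proof}
Put $H_i(s)=h_i(\xi(a_i,s);s)$ for $s>0$ with $s\ge\underline c_i$. If $a_i<0$, the number $\theta$ attached to $\xi(a_i,s)$ strictly decreases in $s$ and equals $q/2$ at $s=\bar c_i$. If $a_i\ge0$, then $\bar c_i=0$ and $\theta\le m<q/2$. By \eqref{eq:val}, $H_i(s)<0$ if and only if $s>\bar c_i$. In that case $H_i(s)=\min_{t\ge0}h_i(t;s)$, because a positive minimizer is a root of \eqref{eq:tri} with $\theta\le1$.

Let $\Psi_j=\sum_{i\le j}H_i-\psi$. If $G_j(s)=\beta^p$, then \eqref{eq:young} shows that $\Psi_j(s)$ is a value taken by $h$, so that
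\begin{equation}\label{eq:feas}
\Psi_j(s)\ge\min h .
\end{equation}
Let $x\in\Sol$ have $k$ nonzero entries.

Suppose that $k\le K-2$. By \eqref{eq:K}, there is $s>\bar c_K$ with $G_{K-1}(s)=\beta^p$. Then $h_i(x_i;s)\ge H_i(s)$ for all $i\le K-1$. The inequality is strict for $i=K-1$, since $x_{K-1}=0$. Now \eqref{eq:young} gives $h(x)>\Psi_{K-1}(s)$, contradicting \eqref{eq:feas}.

Suppose that $k\ge K+1$. Then $k\ge2$, so Lemma~\ref{lem:branch} gives $G_k(c)=\beta^p$ and $h(x)=\Psi_k(c)$. Since $G_{k-1}(c)<\beta^p\le G_{k-1}(\bar c_k)$, there is $s\in(c,\bar c_k]$ with $G_{k-1}(s)=\beta^p$. For $y>c$ we have $H_i'(y)=-\xi(a_i,y)^q/q$, and hence
\[
\Psi_k'(y)=\frac{\beta^p-G_k(y)}{qy^p}<0 .
\]
As $H_k(s)\ge0$, we obtain $\Psi_{k-1}(s)\le\Psi_k(s)<\Psi_k(c)=h(x)$. This again contradicts \eqref{eq:feas}.
\end{proof}

\subsection{Exponents $2<q<\infty$}

Here the support is easy to find, and only the first entry can use the larger root.

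\begin{lemma}\label{lem:big}
If $a_1\le0$, then $\Sol=\{(a_1+\beta)_+e_1\}$. Otherwise, let $n$ be the number of positive $a_i$. Then every $x\in\Sol$ has exactly $n$ nonzero entries, and $x_i=\xi(a_i,c)$ for $2\le i\le n$.
\end{lemma}

\begin{proof}
Let $x\in\Sol$ have $k$ nonzero entries, so that $\theta_1\ge\dots\ge\theta_k$. If $k\ge2$ and $\theta_2>1$, then a nonzero vector supported on $\{1,2\}$ and orthogonal to $b$ violates \eqref{eq:hess}. Hence $\theta_i\le1$ and $a_i=x_i(1-\theta_i/m)>0$ for $2\le i\le k$. If $a_1\le0$, this forces $k\le1$, and we minimize $h(te_1)=t^2/2-(a_1+\beta)t$. If $a_1>0$, then $x\ne0$, and \eqref{eq:kkt} gives $k=n$.
\end{proof}

Assume $a_1>0$ for the rest of this subsection. We use the first entry $t\ge a_1$ as a parameter, and set
\begin{equation}\label{eq:curve}
c(t)=\frac{t-a_1}{t^m},\qquad
x(t)=\big(t,\xi(a_2,c(t)),\dots,\xi(a_n,c(t)),0,\dots,0\big),\qquad
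G(t)=\sum_{i\le n}\big(x_i(t)-a_i\big)^p .
\end{equation}
The function $c(t)$ increases up to $t_0=ma_1/(m-1)$, where it equals $c_0=a_1^{1-m}(m-1)^{m-1}/m^m$, and then decreases to $0$. So $x(t)$ is well defined. Every element of $\Sol$ is $x(t)$ for a root of $G(t)=\beta^p$, and all such roots lie in $(a_1,a_1+\beta]$.

Clearly $G$ is strictly increasing on $[a_1,t_0]$. For $t>t_0$, the entries of $x(t)$ have $\theta_1>1$ and $\theta_i<1$ for $2\le i\le n$. On this range, define
\[
W=\sum_{i\le n}\frac{x_i^q}{\theta_i-1},\qquad
V=\sum_{i\le n}\frac{x_i^q\,\theta_i\,\big(2m+1-(m+2)\theta_i\big)}{(1-\theta_i)^3}.
\]
We may regard $G=c^p\sum_ix_i^q$ and $W$ as functions of $c\in(0,c_0)$. Then \eqref{eq:der} gives $dG/dc=-pc^{p-1}W$ and $dW/dc=-V/(mc)$. Since $c'(t)<0$,
\begin{equation}\label{eq:signs}
\operatorname{sign}\frac{dG}{dt}=\operatorname{sign}W,\qquad
\operatorname{sign}\frac{dW}{dt}=\operatorname{sign}V\qquad(t>t_0).
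\end{equation}

\begin{lemma}\label{lem:second}
If $x(t)\in\Sol$ and $t>t_0$, then $W\ge0$ at $t$.
\end{lemma}

\begin{proof}
The determinant of the matrix in \eqref{eq:hess} equals
\[
\prod_{i\le n}(1-\theta_i)\cdot\Big(1+\frac1{\NM{x}{q}^q}\sum_{i\le n}\frac{\theta_ix_i^q}{1-\theta_i}\Big)
=-\frac{W}{\NM{x}{q}^q}\prod_{i\le n}(1-\theta_i).
\]
The determinant is nonnegative, and the product is negative.
\end{proof}

To control the sign changes of $W$, we pair the first entry with the other root of its own trinomial. The following Lemma is the main estimate.

\begin{lemma}\label{lem:key}
For $0<c<c_0$, let $X(c)>Y(c)$ be the two positive roots of $t-ct^m=a_1$, and let $E=(X^2+Y^2)/2$. Then $d^2E/dc^2>0$ and $d^3E/dc^3<0$. Moreover, $X+Y$ decreases in $c$.
\end{lemma}

\begin{proof}
By scaling, assume $a_1=1$. Put $r=m-1>0$.

\emph{Step 1: parametrization.}
Write $X=\rho e^u$ and $Y=\rho e^{-u}$ with $u>0$. Solving the two equations for $\rho$ and $c$ gives
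\[
\rho=\frac{\sinh mu}{\sinh ru},\qquad c=\rho^{-r}\,\frac{\sinh u}{\sinh mu}.
\]
Let $v=u^2$. In this proof, primes denote derivatives in $v$. For $0<b<m$, put $f_b=\log(\sinh mu/\sinh bu)$. Then
\[
c=e^{-L},\quad E=FQ,\qquad\text{where}\quad L=rf_r+f_1,\quad \Lambda=2f_r,\quad F=e^\Lambda,\quad Q=\cosh2u .
\]
Euler's product for $\sinh$ yields
\begin{equation}\label{eq:mix}
f_b'=\sum_{j\ge1}\int_{\pi^2j^2/m^2}^{\pi^2j^2/b^2}\frac{dy}{(v+y)^2}>0 .
\end{equation}
So $c$ decreases in $v$, while $X+Y=2\rho\cosh u$ increases. This proves the last claim.

Put $s=v+9/m^2$. In \eqref{eq:mix} we always have $v+y\ge s$. Differentiating under the integral, both $f=L$ and $f=\Lambda$ therefore satisfy
\begin{equation}\label{eq:cm}
0\le-sf''\le2f',\qquad 0\le sf'''\le-3f''.
\end{equation}
Define
\[
A=sL',\quad B=s\Lambda',\quad N=A+B,\quad \gamma=-sL''/L',\quad \delta=-s\Lambda''/\Lambda' .
\]
Then $A,B>0$ and $\gamma,\delta\in[0,2]$.

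\emph{Step 2: lower bounds on $A$ and $B$.}
The partial fraction expansion of $\coth$ gives
\[
\eta(w):=\sum_{j\ge1}\frac{2\pi^2j^2}{(w^2+\pi^2j^2)^2}
=\frac1{2w}\frac{d}{dw}(w\coth w)=\frac{\sinh2w-2w}{2w(\cosh2w-1)} .
\]
This function is decreasing. It satisfies $(w^2+9)\eta(w)\ge11/4$, because with $y=2w$,
\[
(y^2+36)(\sinh y-y)-11y(\cosh y-1)=\frac{y^3}{2}+\sum_{j\ge5,\ j\text{ odd}}(j-6)^2\frac{y^j}{j!}\ge0 .
\]
Substituting $y=\pi^2j^2/\omega^2$ in \eqref{eq:mix}, we get
\[
sf_b'=s\int_b^m\omega\,\eta(\omega u)\,d\omega\ge\frac{m^2u^2+9}{m^2}\cdot\frac{m^2-b^2}2\,\eta(mu)\ge\frac{11}8\Big(1-\frac{b^2}{m^2}\Big).
\]
Hence $A\ge\frac{33}8(1-\frac1m)$ and $B\ge\frac{11}4(\frac2m-\frac1{m^2})$. It follows that, for all $m>1$,
\begin{equation}\label{eq:N}
N\ge\tfrac{11}8\big(3+\tfrac1m-\tfrac2{m^2}\big)\ge\tfrac{11}4 .
\end{equation}
For $m\ge2$, it also follows that
\begin{equation}\label{eq:large}
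A\ge1,\qquad 2A+B\ge\tfrac{11}4\big(3-\tfrac1m-\tfrac1{m^2}\big)\ge6,\qquad N\ge\tfrac12(2A+B)\ge3 .
\end{equation}

\emph{Step 3: derivatives in $c$.}
Let $T=-d/dc=M\,d/dv$, where $M=e^L/L'$. Put $\mu=M'/M=L'-L''/L'$ and $\nu=2\mu^2+\mu'$. For any smooth $f$,
\[
Tf=Mf',\qquad T^2f=M^2(f''+\mu f'),\qquad T^3f=M^3(f'''+3\mu f''+\nu f').
\]
We have $s\mu=A+\gamma$, and \eqref{eq:cm} gives $s^2\mu'\ge-\gamma A-3\gamma+\gamma^2$. Thus
\begin{equation}\label{eq:nu}
s^2\nu\ge2A^2+3\gamma(A+\gamma-1).
\end{equation}
As a power series in $v$, $Q$ has positive coefficients. So $TQ>0$ and $T^2Q\ge M^2Q''>0$. For $F=e^\Lambda$, we have $F'>0$, $sF''/F'=B-\delta$ and $s^2F'''/F'\ge B^2-3B\delta$. Therefore $TF>0$, and $T^2F=M^2F'(N+\gamma-\delta)/s>0$ by \eqref{eq:N}. Leibniz's rule now gives $T^2E>0$, which is the first claim. It also gives
\begin{equation}\label{eq:leib}
T^3E>F\,T^3Q+\big(Q\,T^3F+3\,T^2Q\;TF\big).
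\end{equation}
Furthermore, by \eqref{eq:nu} and $\delta\le2$,
\begin{align}
\frac{s^2\,T^3F}{M^3F'}
&\ge B^2-3B\delta+3(A+\gamma)(B-\delta)+2A^2+3\gamma(A+\gamma-1)\notag\\
&=N(2A+B-3\delta)+3\gamma(N+\gamma-\delta-1)\notag\\
&\ge N(2A+B-6)+3\gamma(N+\gamma-3).\label{eq:T3F}
\end{align}

\emph{Step 4: the sign of $T^3E$.}
If $m\ge2$, then \eqref{eq:large} and \eqref{eq:nu} give $\nu\ge0$, so $T^3Q\ge0$. Also $T^3F\ge0$ by \eqref{eq:large} and \eqref{eq:T3F}. Hence $T^3E>0$.

Now let $1<m<2$, so that $s\ge v+9/4$. Write $Q=\sum_jQ_jv^j$ with $Q_j=4^j/(2j)!$. The coefficients of $v^j$ in $Q'$, $(v+\frac94)Q''$ and $(v+\frac94)^2Q''$ are $Q_j$ times
\[
\frac2{2j+1},\qquad \frac{2j+9/(2j+3)}{2j+1},\qquad j(j-1)+\frac{9j}{2j+1}+\frac{81}{4(2j+1)(2j+3)},
\]
respectively. For each $j\ge0$, the second number is at least the first, and the third is at least $4$. So $sQ''\ge Q'$ and $s^2Q''\ge4Q$. The first bound and \eqref{eq:nu} give
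\[
s^2(3\mu Q''+\nu Q')\ge(3\gamma-3\gamma)Q'=0,
\]
so $T^3Q\ge0$. By \eqref{eq:N}, the last expression in \eqref{eq:T3F} is at least $N(N-6)+3\gamma(\gamma-\frac14)\ge-10$. The term in parentheses in \eqref{eq:leib} is thus at least $M^3F's^{-2}(-10Q+12Q)>0$. Again $T^3E>0$.
\end{proof}

\begin{lemma}\label{lem:shape}
There are $t_1,t_2$ with $t_0\le t_1\le t_2<\infty$ such that, for $t>t_0$,
\[
(W>0\text{ and }V<0)\iff t<t_1,\qquad (W>0\text{ and }V>0)\iff t>t_2,
\]
and $W<0$ on $(t_1,t_2)$. Consequently, $G$ strictly increases on $[a_1,t_1]$, strictly decreases on $[t_1,t_2]$, and strictly increases on $[t_2,\infty)$.
\end{lemma}

\begin{proof}
Here primes denote derivatives in $c\in(0,c_0)$. Let $R_i(c)=\xi^q/(1-\theta)$, evaluated at the root $\xi=\xi(a_i,c)$. By \eqref{eq:der}, $-E'=X^q/(\theta_1-1)-R_1$. Hence
\begin{equation}\label{eq:split}
W=-E'-P,\qquad P=R_2+\dots+R_n-R_1 .
\end{equation}
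We have $\xi(a_i,c)=a_i\mathcal B(ca_i^{m-1})$, where the generalized binomial series $\mathcal B(y)$ solves $\mathcal B=1+y\mathcal B^m$ with $\mathcal B(0)=1$. It satisfies the classical identity \cite[Eq.~(5.61)]{gkp}
\[
\frac{\mathcal B(y)^q}{1-m+m/\mathcal B(y)}=\sum_{j\ge0}\binom{mj+q}{j}y^j .
\]
The coefficients are positive, and by Stirling's formula the radius of convergence is $(m-1)^{m-1}/m^m$. By analyticity, the identity holds for all nonnegative $y$ below this radius. The denominator on the left is $1-\theta$. So on $(0,c_0)$ we have $P=\sum_jP_jc^j$ with
\[
P_j=\binom{mj+q}j\,a_1^{q+j(m-1)}\Big[\sum_{i=2}^n(a_i/a_1)^{q+j(m-1)}-1\Big].
\]
The bracket is nonincreasing in $j$.

Suppose that $W'(c)=0$. Then $P'(c)=-E''(c)<0$ by Lemma~\ref{lem:key}, so there is a least $J\ge1$ with $P_J<0$. For every $j\ge1$ we have $(j-J)P_j\le0$. Therefore
\[
c^2P''=\sum_jj(j-1)P_jc^j\le(J-1)\sum_jjP_jc^j=(J-1)cP'\le0 .
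\]
Lemma~\ref{lem:key} now gives $W''(c)=-E'''(c)-P''(c)>0$. Thus every critical point of $W$ is a strict local minimum, and so there is at most one.

As $t\to\infty$, the first term of $W$ is at least $t^q/(m-1)$ and the others converge, so $W\to\infty$. By \eqref{eq:signs}, there is then $\tau\in[t_0,\infty)$ such that $V<0$ on $(t_0,\tau)$ and $V>0$ on $(\tau,\infty)$. The set on which $W>0$ meets the first interval in a possibly empty interval $(t_0,t_1)$, and the second in an interval $(t_2,\infty)$. Strict monotonicity on both sides of $\tau$ gives $W<0$ on $(t_1,t_2)$. The claim on $G$ follows from \eqref{eq:signs}.
\end{proof}

\subsection{Two-Candidate Solution}

The Lemmas above lead to Algorithms~\ref{alg:small} and~\ref{alg:big}, in which $I=\lceil\log_2(2\beta/\varepsilon)\rceil$. We work in exact real arithmetic. An \emph{operation} is an arithmetic operation, a comparison, a real power, or an evaluation of $\xi$. For $q=3/2$ and $q=3$, the last of these needs only a square root, since $\xi(a_i,c)$ equals $(c+\sqrt{c^2+4a_i})^2/4$ and $2a_i/(1+\sqrt{1-4a_ic})$, respectively. In general it is a scalar trinomial root, like the one in the proximal step of the separable $\ell_p$ penalty \cite{shenyu}.

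\begin{algorithm}[ht]
\caption{Candidates for $1<q<2$.}\label{alg:small}
\begin{algorithmic}[1]
\STATE find $K$ in \eqref{eq:K} by binary search;
\FOR{$k=K-1,K$}
\IF{$k\le1$}
\STATE output $x^{[k]}$;
\ELSIF{$G_k(\underline c_k)\le\beta^p$}
\STATE $[c_l,c_r]=[\underline c_k,\ \beta/(a_1+\beta)^m]$;
\FOR{$I$ steps with $i=1$, followed by $I$ steps with $i=k$}
\STATE $t=(\xi(a_i,c_l)+\xi(a_i,c_r))/2$ and $c=(t-a_i)/t^m$;
\STATE set $c_l=c$ if $G_k(c)<\beta^p$, and $c_r=c$ otherwise;
\ENDFOR
\STATE output $(\xi(a_1,c_r),\dots,\xi(a_k,c_r),0,\dots,0)$;
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Candidates for $2<q<\infty$.}\label{alg:big}
\begin{algorithmic}[1]
\STATE if $a_1\le0$, output $(a_1+\beta)_+e_1$ and stop;
\STATE bisect $[a_1,a_1+\beta]$ for $I$ steps, keeping the right half if and only if the midpoint $t$ satisfies $G(t)<\beta^p$ and either $t\le t_0$ or ($W>0$ and $V<0$);
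\STATE bisect $[a_1,a_1+\beta]$ for $I$ steps, keeping the left half if and only if the midpoint $t$ satisfies $G(t)>\beta^p$, $t>t_0$, $W>0$ and $V>0$;
\STATE output $x(t)$ at the midpoint of each of the two final intervals.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $q\in(1,\infty)\setminus\{2\}$, $\beta>0$ and $a_1\ge\dots\ge a_d$. Then $\Sol$ consists of those of the following candidates at which $h$ is smallest.
\begin{enumerate}
\item[(i).] If $q<2$, the candidates are $x^{[K-1]}$ and $x^{[K]}$, with $K$ given by \eqref{eq:K}.
\item[(ii).] If $q>2$ and $a_1\le0$, the only candidate is $(a_1+\beta)_+e_1$.
\item[(iii).] If $q>2$ and $a_1>0$, the equation $G(t)=\beta^p$ has at most three roots. The candidates are the vectors $x(t)$ in \eqref{eq:curve} at its smallest and its largest root.
\end{enumerate}
For $0<\varepsilon\le\beta/2$, Algorithms~\ref{alg:small} and~\ref{alg:big} use $O(d\log(d\beta/\varepsilon))$ operations, with an absolute constant, and output at most two vectors. Every element of $\Sol$ is within $\ell_\infty$-distance $\varepsilon$ of an output. The output with the smaller value of $h$ satisfies $h\le\min h+d\varepsilon^2/2$.
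\end{theorem}

\begin{proof}
All candidates are nonnegative and sorted, so it suffices to show that they include $\Sol$. Case (i) follows from Lemmas~\ref{lem:branch} and~\ref{lem:supp}, and case (ii) from Lemma~\ref{lem:big}. In case (iii), Lemma~\ref{lem:shape} allows at most three roots. If $x(t^*)\in\Sol$, then $t^*\notin(t_1,t_2)$ by Lemma~\ref{lem:second}. A root $t^*\le t_1$ is the smallest one, and a root $t^*\ge t_2$ is the largest one.

Each step of a binary search or a bisection takes $O(d)$ operations, which gives the operation count. We turn to the accuracy.

\emph{Algorithm~\ref{alg:small}.}
Let $k\ge2$ and $G_k(c^*)=\beta^p$. Then $0<\xi(a_1,c^*)\le a_1+\beta$. So $\xi(a_1,\cdot)$ reaches $a_1+\beta$ at some $c\ge c^*$, and this $c$ equals $\beta/(a_1+\beta)^m$ by \eqref{eq:tri}. Thus the initial interval contains $c^*$, and every update preserves this. On the initial interval,
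\[
0\le\xi(a_i,c)-a_i=c\,\xi(a_i,c)^m\le c\,\xi(a_1,c)^m\le\beta .
\]
A step with index $i$ halves the range of $\xi(a_i,\cdot)$. Hence entries $1$ and $k$ each vary by at most $\varepsilon/2$ on the final interval.

By \eqref{eq:der}, the positive number $1/\partial_c\xi$ equals $\xi^{-m}-mc/\xi$. For fixed $c$, this expression increases in $\xi$ for $\xi^\kappa<c$ and decreases afterwards. Its minimum over an interval is therefore attained at an endpoint. So for $i\le k$ and $c>\underline c_k$,
\[
0<\partial_c\xi(a_i,c)\le\partial_c\xi(a_1,c)+\partial_c\xi(a_k,c).
\]
Integrating, every entry varies by at most $\varepsilon$ on the final interval.

\emph{Algorithm~\ref{alg:big}.}
Let $a_1>0$ and $x(t^*)\in\Sol$. If $t^*\le t_1$, Lemma~\ref{lem:shape} shows that the test in step~2 holds for $t<t^*$ and fails for $t>t^*$. If $t^*\ge t_2$, the test in step~3 holds for $t>t^*$ and fails for $t<t^*$. So one of the final intervals contains $t^*$.

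It remains to show that each $x_i(t)$ is $1$-Lipschitz. Put $\zeta(t)=\xi(a_1,c(t))$. For $t\le t_0$ we have $\zeta(t)=t$. For $t>t_0$, $\zeta$ decreases while $t+\zeta$ increases, by Lemma~\ref{lem:key}. So $|\zeta'|\le1$ for $t\ne t_0$. For fixed $c$, the derivative $\partial_c\xi=\xi^m/(1-\theta)$ increases with $\xi$. Hence $|x_i'|\le|\zeta'|\le1$ for $2\le i\le n$ and $t\neq t_0$, as required.

\emph{Objective value.}
Take $x\in\Sol$ and the output $y$ that approximates it. In every case, $y$ vanishes outside the support of $x$. On this support the gradient of $h$ at $x$ is zero, and $h-\frac12\NM{\cdot}{2}^2$ is concave. Thus $h(y)-h(x)\le\frac12\NM{y-x}{2}^2\le d\varepsilon^2/2$.
\end{proof}

By Lemma~\ref{lem:sort}, the Theorem describes all solutions of \eqref{eq:prox}, and sorting $z$ fits within the same operation count. In particular, the solution set is always finite when $q\ne2$. For $q=2$ it can be infinite \cite[Lemma~1]{louyan}.

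\section{Extensions}\label{sec:ext}

We now apply Theorem~\ref{thm:main} to matrices and to images. Both reductions follow those given for $q=2$ in \cite{yao}.

\subsection{Low-Rank Matrix Completion}

For $X\in\R^{d\times d'}$ with $d\le d'$, let $\sigma(X)$ be the vector of singular values in nonincreasing order. Given weights $0\le\lambda_1\le\dots\le\lambda_d$, consider the regularizer $\sum_i\lambda_i\sigma_i(X)-\beta\NM{\sigma(X)}{q}$. Equal weights give the nuclear norm minus a multiple of the Schatten $q$-norm. Setting the first few weights to zero truncates the nuclear norm.

\begin{proposition}
Let $Z=U_1\operatorname{diag}(\sigma(Z))U_2^\top$ be a singular value decomposition, and put $a_i=\sigma_i(Z)-\lambda_i$. For every $x\in\Sol$, the matrix $U_1\operatorname{diag}(x)U_2^\top$ minimizes
\[
\tfrac12\NM{X-Z}{F}^2+\sum_i\lambda_i\sigma_i(X)-\beta\NM{\sigma(X)}{q}.
\]
Conversely, every minimizer has $\sigma(X)\in\Sol$.
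\end{proposition}

\begin{proof}
The vector $a$ is nonincreasing, and the objective equals
\[
\tfrac12\NM{Z}{F}^2+h(\sigma(X))+\big[\sigma(X)^\top\sigma(Z)-\operatorname{Tr}(X^\top Z)\big].
\]
The bracket is nonnegative by von Neumann's trace inequality, and it vanishes at the stated matrices.
\end{proof}

A PG iteration for matrix completion therefore needs one singular value decomposition and one call of Algorithm~\ref{alg:small} or~\ref{alg:big}.

\subsection{Total Variation Model}

Let row $i$ of $\mathcal D(x)$ hold the horizontal and vertical differences of an image $x$ at pixel $i$. Summing \eqref{eq:reg} over these rows gives a nonconvex total variation, which for $q=2$ is that of \cite{loutv}. For a noisy image $y$ and a penalty parameter $\mu>0$, the splitting of \cite{yao} becomes
\[
\min_{x,U}\ \tfrac12\NM{x-y}{2}^2+\lambda\sum_ig(u^i)+\tfrac\mu2\NM{U-\mathcal D(x)}{F}^2,
\]
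where $u^i$ is row $i$ of $U$. The minimization over $x$ is a linear system that does not involve $q$. The minimization over $U$ separates into rows. Each row is an instance of \eqref{eq:prox} with $d=2$ and weights $\lambda/\mu$ and $\beta=\alpha\lambda/\mu$. By Theorem~\ref{thm:main}, each is solved to objective error $\varepsilon^2$ with $O(\log(\beta/\varepsilon))$ operations.

\section{Examples}\label{sec:ex}

This section gives exact examples, all with $\alpha=1$, which show two respects in which Theorem~\ref{thm:main} cannot be simplified. We report no numerical experiments.

\subsection{Both Candidates Are Needed}\label{sec:two}

\begin{proposition}
For every $q\in(1,\infty)\setminus\{2\}$, there is an instance of \eqref{eq:prox} with $\beta=\lambda$ and $d\le3$ for which $\Sol$ has two elements.
\end{proposition}

\begin{proof}
Fix $a$ and let $\beta$ vary. The map $\beta\mapsto\Sol$ has a closed graph, and it is locally bounded by \eqref{eq:kkt}. Suppose that $\Sol$ always lies in the union of two disjoint closed sets, and meets each of them for some $\beta$. Since $(0,\infty)$ is connected, $\Sol$ then meets both for the same $\beta$.

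For $q<2$, take $a=(1,-1)$. By Lemma~\ref{lem:branch}, either $x_2=0$ or $x_2\ge m/\kappa$. If $\beta\le1$, then \eqref{eq:kkt} forces $x_2=0$. The minimum of $h$ on $\{x_2=0\}$ is $-(1+\beta)^2/2$, and its minimum on $\{x_1=x_2\}$ is $-2^{2/q}\beta^2/4$. So $x_2>0$ for large $\beta$.

For $q>2$, take $a=(1,1,1)$. As $c\uparrow c_0$ in \eqref{eq:split}, we have $P=R_1\to\infty$, while $-dE/dc$ decreases. So $W\to-\infty$, and $t_1=t_0<t_2$. By Lemma~\ref{lem:second}, either $x_1\le t_0$ or $x_1\ge t_2$, where $t_0$ and $t_2$ do not depend on $\beta$. Both cases occur, because \eqref{eq:kkt} gives $1+\beta/3\le x_1\le1+\beta$.

At the value of $\beta$ so obtained, all $a_i+\beta$ are positive. We can thus take $\lambda=\beta$ and $z_i=a_i+\beta$.
\end{proof}

For large $\beta$, the same data defeat DCA started at $x=0$ with $s=0$. In the first example all its iterates have $x_2=0$, and in the second they have three equal entries. No global minimizer is of that form.

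\subsection{No Formula in Radicals}

\begin{proposition}
Let $q=3/2$, $\lambda=\beta=1$ and $z=(2,1)$. The first entry of the minimizer of \eqref{eq:prox} cannot be expressed by radicals over $\mathbb Q$.
\end{proposition}

\begin{proof}
Here $a=(1,0)$ and $p=3$. Clearly $x_1>0$. Also $x_2>0$, because raising $x_2$ from zero lowers $h$ by order $x_2^{3/2}$ and raises it only by $x_2^2/2$. Put $y=x_1-1>0$. By \eqref{eq:kkt}, $x_2=c^2=y^2/(1+y)$ and $y^3+x_2^3=1$. Hence $s=1/y$ is a root of
\[
(s^3-1)(s+1)^3-1=s^6+3s^5+3s^4-3s^2-3s-2 .
\]
Modulo $2$, this polynomial is $s(s^5+s^4+s^3+s+1)$. The quintic factor is irreducible over $\mathbb F_2$, since it has no root and is not divisible by $s^2+s+1$. The sextic has no integer root, so it is irreducible over $\mathbb Q$. By Dedekind's theorem, its Galois group contains a $5$-cycle. The group is therefore doubly transitive of degree $6$, and in particular primitive. A solvable primitive permutation group has prime-power degree, so this group is not solvable.
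\end{proof}

\section{Conclusion}

We extended the global solution of the $\ell_{1\text{-}2}$ proximal step to $\NM{x}{1}-\alpha\NM{x}{q}$ with an arbitrary exponent. The closed form is replaced by a comparison of two candidates, which bisection finds at nearly linear cost. The same solver handles the low-rank and total variation versions.

Our operation count assumes exact scalar arithmetic, including the trinomial roots, and we have not analyzed rounding errors. Another question left open is whether a bounded number of candidates still suffices when the $\ell_1$-norm is replaced by a general $\ell_p$-norm.

\begin{thebibliography}{99}

\bibitem{yin} P.~Yin, Y.~Lou, Q.~He, and J.~Xin, ``Minimization of $\ell_{1-2}$ for compressed sensing,'' \emph{SIAM J. Sci. Comput.}, vol.~37, 2015.

\bibitem{huo} L.~Huo, W.~Chen, H.~Ge, and M.~K. Ng, ``$L_1-\beta L_q$ minimization for signal and image recovery,'' \emph{SIAM J. Imaging Sci.}, vol.~16, 2023.

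\bibitem{zhou} Z.~Zhou and J.~Yu, ``Minimization of the $q$-ratio sparsity with $1<q\le\infty$ for signal recovery,'' \emph{Signal Process.}, vol.~189, 108250, 2021.

\bibitem{yao} Q.~Yao, J.~T. Kwok, and X.~Guo, ``Fast learning of nonconvex $\ell_{1\text{-}2}$-regularizer using the proximal gradient algorithm,'' arXiv:1610.09461, 2016.

\bibitem{liupong} T.~Liu and T.~K. Pong, ``Further properties of the forward-backward envelope with applications to difference-of-convex programming,'' \emph{Comput. Optim. Appl.}, vol.~67, 2017.

\bibitem{louyan} Y.~Lou and M.~Yan, ``Fast L1-L2 minimization via a proximal operator,'' \emph{J. Sci. Comput.}, vol.~74, 2018.

\bibitem{sun} Y.~Sun, X.~Tan, X.~Li, L.~Lei, and G.~Kuang, ``Sparse optimization problem with $s$-difference regularization,'' arXiv:1905.04474, 2019.

\bibitem{tao} M.~Tao, ``Minimization of $L_1$ over $L_2$ for sparse signal recovery with convergence guarantee,'' \emph{SIAM J. Sci. Comput.}, vol.~44, 2022.

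\bibitem{yuhuang} L.~Yu and N.-J. Huang, ``Sparse recovery via $\ell_1^2-\eta\ell_2^2$ minimization,'' arXiv:2606.05674, 2026.

\bibitem{liuye} J.~Liu and J.~Ye, ``Efficient L1/Lq norm regularization,'' arXiv:1009.4766, 2010.

\bibitem{won} J.-H. Won, K.~Lange, and J.~Xu, ``A unified analysis of convex and non-convex $\ell_p$-ball projection problems,'' arXiv:2203.00564, 2022.

\bibitem{aubin} J.-P. Aubin and I.~Ekeland, ``Estimates of the duality gap in nonconvex optimization,'' \emph{Math. Oper. Res.}, vol.~1, 1976.

\bibitem{lilin} H.~Li and Z.~Lin, ``Accelerated proximal gradient methods for nonconvex programming,'' in \emph{Advances in Neural Information Processing Systems}, 2015.

\bibitem{gkp} R.~L. Graham, D.~E. Knuth, and O.~Patashnik, \emph{Concrete Mathematics}, 2nd~ed. Addison-Wesley, 1994.

\bibitem{shenyu} L.~Shen and J.~Yu, ``Exact series and error-controlled evaluation of the nonconvex $\ell_p$ proximity operator,'' arXiv:2606.31951, 2026.

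\bibitem{loutv} Y.~Lou, T.~Zeng, S.~Osher, and J.~Xin, ``A weighted difference of anisotropic and isotropic total variation model for image processing,'' \emph{SIAM J. Imaging Sci.}, vol.~8, 2015.

\end{thebibliography}

\end{document}
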